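# Following a Leader through Unexplored Gaussian Process Dynamics: The Optimal Order of the Tracking Error on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how much cooperative learning can reduce the tracking error of identical, fully actuated, discrete-time followers driven by Gaussian noise. Their common unknown dynamics are drawn from a Matérn or squared exponential Gaussian process. The leader's path is known and moves away from its past positions at a linear rate, and data travel one edge of the communication graph per step.

On every graph of bounded degree, the least mean-square error above the noise floor, over all causal protocols, has the order of an explicit packing problem on the balls of the graph. This order is attained by letting followers occasionally run ahead of the leader. On arbitrary graphs, the excess error can vanish in large networks if and only if most followers are the center of a ball whose size far exceeds its squared radius. For grids this means dimension at least three. On bounded-degree graphs the excess cannot vanish if all followers obey a sub-Gaussian error bound independent of the network size. On grids we find the exact order of this trade-off.

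## 1 Introduction

Gaussian process regression (GPR) gives a controller both a model of unknown dynamics and a measure of that model's error [1]. When several agents have the same dynamics, each can also use the measurements of the others. Yang, Sosnowski, Liu, Jiao, Lederer and Hirche [2] built a leader-follower consensus protocol on this observation. Their followers fuse the predictions of their neighbors, and the tracking error is confined to a ball with high probability. The advantage over individual learning is shown there by simulation.

Later work developed consensus-based fusion [3], selective online learning [4], learning under computational delays [5] and learning from partial measurements [6]. These papers bound the error of particular schemes. They leave open how small the error can be made on a given graph, which property of the graph decides this, and whether all followers should stay near the leader. To our knowledge, no matching bounds over all protocols were known.

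Two neighboring fields suggest that the answers are not obvious. Dual control [7] and informative sampling [8] show that it can pay to move in order to learn. The theory of network coherence [9, 10] shows that the performance of local feedback depends on the dimension of the network. Those limits come from relative measurements in known linear systems. Here every follower knows its absolute error, and the obstacle is the unknown dynamics.

We answer the three questions for a discrete-time version of the problem in [2], with process noise, online data, and a Matérn or squared exponential prior. The leader follows a known path that keeps entering new territory. Our contributions are the following.

1. On every graph of bounded degree, we determine the optimal excess tracking error up to constant factors and give a protocol that attains this order (Theorem 1).
2. On arbitrary graphs, we give a necessary and sufficient condition for the optimal excess to vanish (Theorem 2).
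3. On bounded-degree graphs, we show that a sub-Gaussian error ball of fixed size rules out a vanishing excess. On grids we determine the order of the trade-off (Theorem 3).

The mechanism is the delay of information. A measurement helps a follower $s$ edges away only if it is taken about $s$ or more steps ahead of the leader. Taking it there costs order $s^2$, and it serves a whole ball of radius $s$. What matters is therefore the size of balls compared with their squared radius.

Several tools are borrowed. The delay model is familiar from cooperative bandits [11], and the information pattern is partially nested in the sense of [12]. The regression rates are classical [13, 14], and Lemma 4 uses inverse-probability weights [15]. Our packing constraint is a discrete Frostman condition, and Lemma 1(b) is Vitali's covering argument [16]. Reading dual variables as cost shares is standard in facility location [17].

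Section 2 fixes notation and Section 3 states the problem. Section 4 contains the protocol, the lower bounds and the main theorems. Section 5 treats specific networks, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $|A|$ is the size of a finite set $A$. For $\alpha\in\mathbb R^n$ we write $\alpha(A)=\sum_{i\in A}\alpha_i$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the model parameters $m,\nu,\sigma_r,\sigma_o,\underline v,\bar v$ of Section 3, and not on the graph, the protocol or time. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.2 Graph Theory

The followers are the nodes $1,\dots,n$ of an undirected graph $G$. For an integer $s\ge1$, let $B_i(s)$ be the set of nodes at distance at most $s$ from $i$, including $i$. Define
$$
\kappa_i=\max_{s\ge1}\frac{|B_i(s)|}{s^2}\ge1,\qquad \eta(G)=\frac1n\sum_{i=1}^n\frac1{\kappa_i}.
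$$
A nonnegative vector $\alpha\in\mathbb R^n$ is *admissible* if
$$
\alpha(B_j(s))\le s^2\qquad\text{for all } j \text{ and all } s\ge1. \tag{1}
$$
Its entries are then at most $1$. The constraints with $s>n$ are redundant.

**Lemma 1.**

(a) The vector with entries $1/(4\kappa_i)$ is admissible.

(b) If $\alpha$ is admissible and $\kappa>0$, then $\alpha(\{i:\kappa_i\ge\kappa\})\le4n/\kappa$.

*Proof.* (a) If $i\in B_j(s)$, then $B_j(s)\subseteq B_i(2s)$, so $1/(4\kappa_i)\le s^2/|B_j(s)|$. Sum over $i\in B_j(s)$.

(b) For each $i$ with $\kappa_i\ge\kappa$, let $s_i$ attain the maximum defining $\kappa_i$. Go through the balls $B_i(s_i)$ by decreasing radius, and keep each ball that is disjoint from those already kept. Every such $i$ lies in $B_j(2s_j)$ for some kept center $j$. The total weight is therefore at most
$$
\sum_{j\text{ kept}}4s_j^2\le\frac4\kappa\sum_{j\text{ kept}}|B_j(s_j)|\le\frac{4n}\kappa.\qquad\blacksquare
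$$

The *grid* of dimension $D$ and side $L\ge2$ is $\{1,\dots,L\}^D$ with nearest-neighbor edges. It satisfies $|B_i(s)|\asymp\min\{s,L\}^D$, with constants depending on $D$.

## 3 Problem Formulation

The followers have states $x_i(t)\in\mathbb R^m$, deterministic initial states, and dynamics
$$
x_i(t+1)=x_i(t)+\tau(x_i(t))+u_i(t)+w_i(t),\qquad t=0,1,\dots \tag{2}
$$
The function $\tau:\mathbb R^m\to\mathbb R^m$ is unknown. The noises $w_i(t)\sim\mathcal N(0,\sigma_o^2I_m)$, with $\sigma_o>0$, are independent of each other and of $\tau$.

**Assumption 1.** The components of $\tau$ are independent centered Gaussian processes with continuous paths and kernel
$$
k(x,x')=\sigma_r^2\int\cos\big(\omega^\top(x-x')\big)S(\omega)\,d\omega,\qquad\sigma_r>0.
$$
The probability density $S$ is proportional either to $(1+\|\omega\|^2)^{-\nu-m/2}$ with $\nu>0$ (Matérn), or to $e^{-\|\omega\|^2/2}$ (squared exponential).

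Any other isotropic length scale reduces to this case by rescaling the state.

**Assumption 2.** The leader's path $x_l(t)$ is deterministic and known to the followers. For some $0<\underline v\le\bar v$ and all $t,t'$,
$$
\underline v\,|t-t'|\le\|x_l(t)-x_l(t')\|\le\bar v\,|t-t'|.
$$

Motion at constant nonzero velocity is an example. The lower bound means that learning is never finished, unlike on the compact state space of [2]. Knowledge of the path is natural for a virtual leader with known dynamics, whose state needs to be relayed only once.

At time $r$, follower $j$ produces the *sample* $(j,r)$, with location $x_j(r)$ and output
$$
y_j(r)=x_j(r+1)-x_j(r)-u_j(r)=\tau(x_j(r))+w_j(r).
$$
Samples travel one edge per step, with no limit on message size. At time $t$, follower $i$ thus holds
$$
\mathcal D_i(t)=\{(j,t-s):1\le s\le t,\ j\in B_i(s)\}.
$$
Let $U$ be a random seed independent of $\tau$ and of the noise. Let $\mathcal F_i(t)$ be generated by $U$ and the outputs in $\mathcal D_i(t)$.

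**Definition 1 (Protocol and cost).** A *protocol* is any choice of $\mathcal F_i(t)$-measurable inputs $u_i(t)$. With $e_i=x_i-x_l$, its *excess error* and its *cost* are
$$
\varepsilon_i(t)=\mathbb E\|e_i(t)\|^2-m\sigma_o^2,\qquad
J=\limsup_{T\to\infty}\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\varepsilon_i(t).
$$
The infimum of $J$ over all protocols is $J^*(G)$.

For $t\ge1$, write $e_i(t)=d_i(t)+w_i(t-1)$. The two terms are independent, so $\varepsilon_i(t)=\mathbb E\|d_i(t)\|^2$. Followers who knew $\tau$ could set $d_i=0$. Thus $J^*(G)$ is exactly the price of not knowing the dynamics.

**Definition 2 (Confinement).** Let $K\ge1$. A protocol is *$K$-confined* if there is a time after which, for all $i$ and all $\delta\in(0,1)$,
$$
P\Big\{\|e_i(t)\|\le K\sqrt{\log(2/\delta)}\Big\}\ge1-\delta .
$$
The infimum of $J$ over such protocols is $J_K^*(G)$.

Confinement is a high-probability error ball for each follower, in the spirit of the guarantee in [2]. Our objective is to determine $J^*(G)$ and the effect of confinement on it.

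## 4 Distributed Learning Protocol Design and Analysis

We collect facts on GPR in Section 4.1 and design the protocol in Section 4.2. Section 4.3 gives bounds that hold for all protocols, and Section 4.4 proves the main theorems.

### 4.1 Gaussian Process Regression

Let $\mu_{i,t}$ and $\sigma^2_{i,t}$ be the usual GPR posterior mean and variance computed from $\mathcal D_i(t)$. The function $\sigma_{i,t}^2$ depends only on the sample locations $z_1,\dots,z_M$ and is at most $\sigma_r^2$.

Let $H$ be the reproducing kernel Hilbert space of $k$, and put $k_x=k(\cdot,x)$. For every nonzero $g\in H$,
$$
\sigma^2_{i,t}(x)=\min_{\lambda\in\mathbb R^M}\Big\{\Big\|k_x-\sum_a\lambda_ak_{z_a}\Big\|_H^2+\sigma_o^2\|\lambda\|^2\Big\}
\ \ge\ \frac{g(x)^2}{\|g\|_H^2+\sigma_o^{-2}\sum_ag(z_a)^2}. \tag{3}
$$
The equality says that GPR is the best linear predictor. The inequality is Cauchy–Schwarz applied to
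$$
g(x)=\Big\langle g,\,k_x-\sum_a\lambda_ak_{z_a}\Big\rangle_H+\sum_a\lambda_ag(z_a).
$$

The sample locations depend on $\tau$ through feedback. The next lemma shows that the posterior formulas remain exact.

**Lemma 2.** The following hold for every protocol.

(a) Every location in $\mathcal D_i(t+1)$ is $\mathcal F_i(t)$-measurable. This includes the states of $i$ and of its neighbors at time $t$.

(b) Given $\mathcal F_i(t)$, the vector $\tau(x_i(t))$ has law $\mathcal N\big(\mu_{i,t}(x_i(t)),\sigma_{i,t}^2(x_i(t))I_m\big)$.

*Proof.* For $r\ge1$ we have $x_j(r)=x_j(r-1)+y_j(r-1)+u_j(r-1)$. By induction, $x_j(r)$ is a function of $U$ and of the outputs in $\{(j,r-1)\}\cup\mathcal D_j(r-1)$. If $(j,r)\in\mathcal D_i(t+1)$, then $(j,r-1)\in\mathcal D_i(t)$. The triangle inequality in $G$ also gives $\mathcal D_j(r-1)\subseteq\mathcal D_i(t)$. This proves (a).

It also shows that each location in $\mathcal D_i(t)$ is a function of $U$ and of earlier outputs in $\mathcal D_i(t)$. Given $\tau$ and $U$, the density of the outputs is therefore the same product of Gaussian densities as for fixed locations. Bayes' formula and (a) give (b). ∎

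By (a), Definition 1 includes laws that use consensus errors and fuse the neighbors' local predictions.

The kernel enters our results through the function
$$
\psi(\alpha)=\begin{cases}\alpha^{2\nu/(4\nu+m)}&\text{(Matérn)},\\[2pt] \alpha^{1/2}\big(m+\log(1/\alpha)\big)^{m/4}&\text{(squared exponential)},\end{cases}\qquad\psi(0)=0 .
$$
For $\alpha,\theta\in(0,1]$,
$$
c\,\psi(\alpha)\le\alpha\psi'(\alpha)\le\tfrac12\psi(\alpha),\qquad
\psi(\theta\alpha)\ge\sqrt\theta\,\psi(\alpha),\qquad\psi(\alpha)\ge\sqrt\alpha . \tag{4}
$$
The first property follows by differentiation. It implies the other two, since $\psi(1)\ge1$.

Both sides of (3) will be used with the same family of functions. For $\Omega\ge1$, let
$$
g_\Omega(u)=e^{-\|u\|^2/2}\prod_{a=1}^m\frac{\sin(\Omega u_a)}{\pi u_a}.
$$
By Plancherel's theorem,
$$
\int g_\Omega(u)^2e^{\|u\|^2}\,du=(\Omega/\pi)^m=g_\Omega(0). \tag{5}
$$

**Lemma 3.** For every $\alpha\in(0,1]$ there are $\Omega_+,\Omega_-\ge1$ with $\Omega_\pm^m\asymp\psi(\alpha)^2/\alpha$ such that, for all $x$,
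$$
\Big\|k_x-\int g_{\Omega_+}(x-x')k_{x'}\,dx'\Big\|_H^2\le C\psi(\alpha),\qquad
\frac{\|g_{\Omega_-}\|_H^2}{g_{\Omega_-}(0)^2}\le\frac C{\psi(\alpha)}. \tag{6}
$$

*Proof.* Let $Z\sim\mathcal N(0,I_m)$, and let $W$ be independent with density $S$. The Fourier transform of $g_\Omega$ is $\hat g_\Omega(\omega)=P\{\|\omega+Z\|_\infty\le\Omega\}$. For a general $\Omega$, the first quantity in (6) equals
$$
\sigma_r^2\int(1-\hat g_\Omega)^2S\,d\omega\le\sigma_r^2P\{\|W+Z\|_\infty>\Omega\}.
$$
This is at most $C\Omega^{-2\nu}$ for the Matérn kernel and at most $Ce^{-\Omega^2/4}$ for the squared exponential kernel.

Next, $\|g_\Omega\|_H^2$ is a constant multiple of $\int\hat g_\Omega^2/S\,d\omega$, and
$$
\hat g_\Omega(\omega)\le C\exp\big(-\tfrac13(\|\omega\|-\sqrt m\,\Omega)_+^2\big).
$$
By (5), the second quantity in (6) is thus at most $C\Omega^{2\nu}$ and $Ce^{C\Omega^2}$, respectively.

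For the Matérn kernel, take $\Omega_\pm=\alpha^{-1/(4\nu+m)}$. For the squared exponential kernel, take $\Omega_+^2=4(m+\log(1/\alpha))$ and $\Omega_-^2=1+c\log(1/\alpha)$ with $c$ small. The two quantities are then at most $C\alpha$ and $C\alpha^{-1/4}$. This suffices because $\alpha\le\psi(\alpha)\le C\alpha^{1/4}$. ∎

### 4.2 Distributed Learning with Scouts

Fix numbers $p_{i,s}\ge0$ for $s\ge1$, finitely many of them nonzero, with $\sum_sp_{i,s}\le1$. Put $\bar\sigma^2=1+\sigma_r^2+\sigma_o^2$.

For each time $t\ge1$, follower $i$ draws a *lead* $\ell_i(t)$, which equals $s$ with probability $p_{i,s}$ and is $0$ otherwise. It also draws $Z_i(t)\sim\mathcal N(0,6\bar\sigma^2I_m)$. All draws are independent and together form the seed $U$. The target and the input are
$$
\bar x_i(t)=\begin{cases}x_l(t),&\ell_i(t)=0,\\ x_l(t+s)+Z_i(t),&\ell_i(t)=s\ge1,\end{cases}
\qquad u_i(t)=\bar x_i(t+1)-x_i(t)-\mu_{i,t}(x_i(t)). \tag{7}
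$$
A follower with a positive lead is called a *scout*. To apply (7), a follower needs only its own draws and the samples it holds. The expected number of scouts that aim near $x_l(t)$ and whose samples reach $i$ by time $t$ is, for large $t$,
$$
M_i=\sum_{s\ge1}\sum_{j\in B_i(s)}p_{j,s}.
$$

**Lemma 4.** Under (7), if $M_i>0$, then for every $\alpha\in(0,1]$ and all sufficiently large $t$,
$$
\varepsilon_i(t)\le C\Big(\sum_sp_{i,s}s^2+\psi(\alpha)+\frac{\psi(\alpha)^2}{\alpha M_i}\Big).
$$

*Proof.* We have $x_i(t+1)=\bar x_i(t+1)+\iota_i(t+1)$, where
$$
\iota_i(t+1)=y_i(t)-\mu_{i,t}(x_i(t)).
$$
By Lemma 2(b), given $\mathcal F_i(t)$, this innovation is a centered isotropic Gaussian with variance between $\sigma_o^2$ and $\bar\sigma^2$. Moreover,
$$
\varepsilon_i(t+1)=\mathbb E\|\bar x_i(t+1)-x_l(t+1)\|^2+m\,\mathbb E\sigma_{i,t}^2(x_i(t)).
$$
The first term is at most $C\sum_sp_{i,s}s^2$. So is the contribution of the event $\ell_i(t)\ge1$ to the second term.

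By Lemma 2(a), the function $\sigma^2_{i,t}$ is $\mathcal F_i(t-1)$-measurable. On the event $\ell_i(t)=0$, the conditional density of $x_i(t)-x_l(t)$ given $\mathcal F_i(t-1)$ is at most $Ce^{-\|y\|^2/(2\bar\sigma^2)}$. Hence
$$
\varepsilon_i(t+1)\le C\sum_sp_{i,s}s^2+C\int e^{-\|y\|^2/(2\bar\sigma^2)}\,\mathbb E\sigma_{i,t}^2(x_l(t)+y)\,dy. \tag{8}
$$

Let $t$ exceed every possible lead, and fix $x=x_l(t)+y$. Put $g=g_{\Omega_+}$, and let $\varphi$ be the density of $Z_j(r)$. For $j\in B_i(s)$ with $p_{j,s}>0$ and $r=t-s$, give the sample $(j,r)$ the weight
$$
\lambda_{j,r}=\mathbf 1\{\ell_j(r)=s\}\,\frac{g(x-x_j(r))}{M_i\,\varphi(Z_j(r))}.
$$
Give all other samples weight zero. Random weights are allowed in (3), since that identity holds for every realization of the locations.

Order the draws by time and then by follower. Condition on $\tau$, on all the noise, and on the draws preceding $(\ell_j(r),Z_j(r))$. This fixes $\iota_j(r)$. When $\ell_j(r)=s$, we have $x_j(r)=x_l(t)+Z_j(r)+\iota_j(r)$. The conditional mean of $\lambda_{j,r}k_{x_j(r)}$ is therefore
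$$
\frac{p_{j,s}}{M_i}\int g(x-x')k_{x'}\,dx' .
$$
These means are deterministic and sum to $\int g(x-x')k_{x'}\,dx'$. The centered terms are martingale differences in $H$, so they are orthogonal in mean square. From (3) and (6),
$$
\mathbb E\sigma_{i,t}^2(x)\le C\psi(\alpha)+(\sigma_r^2+\sigma_o^2)\sum_{j,r}\mathbb E\lambda_{j,r}^2 .
$$

The same conditioning gives
$$
\mathbb E\lambda_{j,r}^2=\frac{p_{j,s}}{M_i^2}\,\mathbb E\int\frac{g(u)^2}{\varphi(y-u-\iota_j(r))}\,du .
$$
We have
$$
\frac1{\varphi(y-u-\iota)}\le C\exp\frac{\|y\|^2+\|u\|^2+\|\iota\|^2}{4\bar\sigma^2},\qquad
\mathbb E\exp\frac{\|\iota_j(r)\|^2}{4\bar\sigma^2}\le2^{m/2}.
$$
Together with (5), this yields
$$
\mathbb E\sigma_{i,t}^2(x_l(t)+y)\le C\psi(\alpha)+C\,\frac{\Omega_+^m}{M_i}\,e^{\|y\|^2/(4\bar\sigma^2)} .
$$
Insert this into (8) and use $\Omega_+^m\le C\psi(\alpha)^2/\alpha$. ∎

### 4.3 Limits of Distributed Learning

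We now consider an arbitrary protocol. Put $\chi(z)=e^{-\|z\|^2/2}$ and
$$
N_i(t)=\sum_{(j,r)\in\mathcal D_i(t)}\chi\big(x_j(r)-x_l(t)\big).
$$
This is a weighted count of the samples that follower $i$ holds near the current leader position. The first lemma shows that a small error requires many such samples.

**Lemma 5.** For every protocol, every $t\ge1$ and every $\alpha\in(0,1]$,
$$
\psi(\alpha)\le\alpha\,\mathbb EN_i(t)+C\big(\varepsilon_i(t)+\varepsilon_i(t+1)\big).
$$

*Proof.* Let $Q$ be the unit ball around $x_l(t)$. For $x\in Q$, apply (3) with $g=g_{\Omega_-}(\cdot-x)/g_{\Omega_-}(0)$.

For every $z$ we have $\|z-x\|^2\ge\frac12\|z-x_l(t)\|^2-1$. By (5), the average of $g(z)^2$ over $x\in Q$ is thus at most $C\Omega_-^{-m}\chi(z-x_l(t))$. Jensen's inequality and Lemma 3 give
$$
\frac1{\operatorname{vol}Q}\int_Q\sigma^2_{i,t}(x)\,dx\ \ge\ \frac{c\,\psi(\alpha)}{1+\alpha N_i(t)/\psi(\alpha)}\ \ge\ c\big(\psi(\alpha)-\alpha N_i(t)\big).
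$$

Now $x_i(t)=x_l(t)+d_i(t)+w_i(t-1)$. The noise $w_i(t-1)$ is independent of the pair consisting of $d_i(t)$ and the locations in $\mathcal D_i(t)$. Given this pair, and if $\|d_i(t)\|\le1$, the density of $x_i(t)$ is at least $c$ on $Q$. Since $P\{\|d_i(t)\|>1\}\le\varepsilon_i(t)$,
$$
\mathbb E\sigma^2_{i,t}(x_i(t))\ge c\big(\psi(\alpha)-\psi(1)\varepsilon_i(t)-\alpha\,\mathbb EN_i(t)\big).
$$
Finally, $d_i(t+1)$ is $\tau(x_i(t))$ plus an $\mathcal F_i(t)$-measurable vector. Lemma 2(b) gives $\varepsilon_i(t+1)\ge m\,\mathbb E\sigma^2_{i,t}(x_i(t))$. ∎

The second lemma charges these samples to the followers who took them.

**Lemma 6.** Let $s_0\in[0,\infty]$, and let $\alpha\in(0,1]^n$ satisfy (1) for all $s\le s_0$. If $s_0<\infty$, assume that the protocol is $K$-confined. Then
$$
\frac1n\sum_i\psi(\alpha_i)\le CJ+\frac Cn\sum_i\alpha_iF_i ,
$$
where
$$
F_i=\sum_{s\ge1}|B_i(s)|e^{-cs^2}+\sum_{s>s_0}|B_i(s)|e^{-cs^2/K^2}.
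$$
For $s_0=\infty$ the second sum is absent and the protocol is arbitrary.

*Proof.* We may assume $J<\infty$. Write $\chi_j(r,s)=\chi(x_j(r)-x_l(r+s))$. Since $j\in B_i(s)$ if and only if $i\in B_j(s)$,
$$
\sum_{t=1}^T\sum_i\alpha_i\,\mathbb EN_i(t)\le\sum_{r=0}^{T}\sum_j\sum_{s\ge1}\alpha(B_j(s))\,\mathbb E\chi_j(r,s). \tag{9}
$$
The leader positions are $\underline v$-separated, so $\sum_s\chi_j(r,s)\le C$. Finitely many values of $r$ therefore contribute an amount bounded in $T$. It suffices to consider $r\ge1$ large enough for confinement to apply, if it is assumed.

Suppose $s\le s_0$, and let $A_s$ be the event $\|d_j(r)\|>\underline vs/2$. Outside $A_s$,
$$
\|x_j(r)-x_l(r+s)\|\ge\underline vs/2-\|w_j(r-1)\|,
$$
so $\mathbb E[\chi_j(r,s)\mathbf 1_{A_s^c}]\le Ce^{-cs^2}$. On $A_s$ we have $\alpha(B_j(s))\le s^2\le4\|d_j(r)\|^2/\underline v^2$. Hence
$$
\sum_{s\le s_0}\alpha(B_j(s))\,\mathbb E[\chi_j(r,s)\mathbf 1_{A_s}]\le C\,\mathbb E\Big[\|d_j(r)\|^2\sum_s\chi_j(r,s)\Big]\le C\varepsilon_j(r).
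$$

For $s>s_0$, confinement gives
$$
\mathbb E\chi_j(r,s)\le e^{-\underline v^2s^2/8}+P\{\|e_j(r)\|>\underline vs/2\}\le Ce^{-cs^2/K^2}.
$$

Since $\sum_j\alpha(B_j(s))=\sum_i\alpha_i|B_i(s)|$, the term of (9) with index $r$ is at most
$$
C\sum_j\varepsilon_j(r)+C\sum_i\alpha_iF_i .
$$
Apply Lemma 5 to follower $i$ with $\alpha_i$, and sum over $i$ and $t\le T$. Dividing by $nT$ and letting $T\to\infty$ proves the claim. ∎

### 4.4 Tracking Error Analysis

Define the *packing value* of the graph by
$$
\Phi(G)=\max\Big\{\frac1n\sum_{i=1}^n\psi(\alpha_i):\ \alpha\text{ admissible}\Big\}. \tag{10}
$$
We can now state the main result.

**Theorem 1.** Consider the system (2) under Assumptions 1 and 2. For every graph $G$ of maximum degree at most $\Delta$,
$$
c_\Delta\,\Phi(G)\le J^*(G)\le C\,\Phi(G),
$$
where $c_\Delta>0$ depends only on $\Delta$ and the model parameters.

The upper bound needs no restriction on the degree, and it holds for each follower separately. If $\alpha$ maximizes (10), some protocol of the form (7) satisfies $\varepsilon_i(t)\le C\psi(\alpha_i)$ for all $i$ and all sufficiently large $t$.

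*Proof.* Let $\alpha$ maximize (10). All its entries are positive. Indeed, suppose one is zero, and consider the admissible vector $(1-\theta)\alpha+\theta(1/n,\dots,1/n)$. By (4), $\psi$ gains at least $\sqrt{\theta/n}$ in that coordinate and loses $O(\theta)$ in the others. For small $\theta$ this contradicts maximality.

*Lower bound.* Apply Lemma 6 to $\theta\alpha$ with $\theta\in(0,1]$ and $s_0=\infty$. Since $|B_i(s)|\le(\Delta+1)^s$, the numbers $F_i$ are bounded in terms of $\Delta$. By (4) and $\alpha_i\le\psi(\alpha_i)$,
$$
\sqrt\theta\,\Phi(G)\le CJ+C_\Delta\,\theta\,\Phi(G).
$$
Choose $\theta$ with $C_\Delta\sqrt\theta\le1/2$.

*Upper bound.* There are finitely many constraints, they are linear, and the objective is smooth near $\alpha$. Hence there are Karush–Kuhn–Tucker multipliers $\zeta_{j,s}\ge0$, for $1\le j,s\le n$, such that
$$
\psi'(\alpha_i)=\sum_s\sum_{j\in B_i(s)}\zeta_{j,s},\qquad \zeta_{j,s}>0\ \Longrightarrow\ \alpha(B_j(s))=s^2. \tag{11}
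$$
Use (7) with only even leads, and set
$$
p_{i,2s}=\frac{\alpha_i}{\psi(1)\,s^2}\sum_{j\in B_i(s)}\zeta_{j,s}.
$$
By (11) and (4),
$$
\sum_sp_{i,2s}(2s)^2=\frac{4\alpha_i\psi'(\alpha_i)}{\psi(1)}\le\frac{2\psi(\alpha_i)}{\psi(1)} .
$$
In particular $\sum_sp_{i,2s}\le1/2$, so these are valid probabilities.

If $j\in B_i(s)$, then $B_j(s)\subseteq B_i(2s)$. Using both parts of (11),
$$
M_i\ \ge\ \frac1{\psi(1)}\sum_s\sum_{j\in B_i(s)}\zeta_{j,s}\,\frac{\alpha(B_j(s))}{s^2}
\ =\ \frac{\psi'(\alpha_i)}{\psi(1)}\ \ge\ c\,\frac{\psi(\alpha_i)}{\alpha_i}.
$$
Lemma 4, applied with $\alpha_i$, gives $\varepsilon_i(t)\le C\psi(\alpha_i)$. ∎

**Remark 1.** Up to the factor $\psi(1)$, the multiplier $\zeta_{j,s}$ is the expected number of scouts supplied by the ball $B_j(s)$ at each step. Its members share this duty in proportion to $\alpha_i$. The probabilities are computed once, from the graph and the kernel.

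The next result has no restriction on the degree.

**Theorem 2.** Under Assumptions 1 and 2, every graph $G$ satisfies
$$
c\,\eta(G)\le J^*(G)\le C\,\psi\big(\sqrt{\eta(G)}\big).
$$
Consequently, for fixed model parameters and any sequence of graphs $G_n$, we have $J^*(G_n)\to0$ if and only if $\eta(G_n)\to0$.

*Proof.* For $0<\theta\le1/4$, the vector $\alpha_i=\theta\kappa_i^{-2}$ is admissible by Lemma 1(a). With $s_0=\infty$ we have $F_i\le C\kappa_i$. Lemma 6 and (4) give $\sqrt\theta\,\eta\le CJ+C\theta\eta$. A small constant $\theta$ yields the lower bound.

For the upper bound, let $\alpha$ be admissible and $\theta\in(0,1]$. By (4), $\psi(\alpha_i)\le\psi(\theta)(1+\alpha_i/\theta)$. Sum this over the followers with $\kappa_i\ge1/\theta$ and apply Lemma 1(b). Bounding each remaining term by $\psi(1)$ gives
$$
\Phi(G)\le5\psi(\theta)+\frac{\psi(1)}n\,\big|\{i:\kappa_i<1/\theta\}\big|. \tag{12}
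$$
The last set has at most $n\eta/\theta$ elements. Take $\theta=\sqrt\eta$, and use $\theta\le\psi(\theta)$ and the upper bound of Theorem 1. ∎

The protocol of Theorem 1 may send a few followers far from the leader. The last theorem shows that such excursions are necessary for the cost to vanish.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) On every graph of maximum degree at most $\Delta$, every $K$-confined protocol has $J\ge c_{K,\Delta}>0$, whatever the number of followers.

(b) There is a constant $K_0$ such that, on the grid of dimension $D\ge3$ and side $L$, for all $K\ge K_0$,
$$
J_K^*(G)\asymp\psi\big(\rho^{2-D}\big),\qquad\rho=\min\big\{L,\ K\sqrt{\log K}\big\}.
$$
The constants in (b) may also depend on $D$.

*Proof.* (a) Apply Lemma 6 with $s_0=0$ and $\alpha_i=\theta$. It gives $\sqrt\theta\le CJ+C_{K,\Delta}\theta$. Choose $\theta$ small.

(b) Take $K_0\ge e$ and put $a=\rho^{2-D}\le1$.

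*Lower bound.* Let $s_0=AK\sqrt{\log K}$ with a large constant $A\ge1$. Then
$$
\sum_{s>s_0}s^De^{-cs^2/K^2}\le K^{-cA^2/2}\sum_{s\ge1}s^De^{-cs^2/(2K^2)}\le CK^{D+1-cA^2/2}\le C,
$$
so $F_i\le C$. Set $\alpha_i=\theta a$. For $s\le s_0$ we have $\min\{s,L\}\le A\rho$, and therefore
$$
\alpha(B_j(s))\le C\theta a\min\{s,L\}^D\le C\theta A^{D-2}s^2 .
$$
For small $\theta$, Lemma 6 applies and gives $\sqrt\theta\,\psi(a)\le CJ+C\theta a$. Since $a\le\psi(a)$, decreasing $\theta$ proves the lower bound.

*Upper bound.* Fix $\gamma\in(0,1]$ with $3\bar v^2\gamma^2\le2$. Use (7) with the single positive lead $s=\max\{1,\lfloor\gamma\rho\rfloor\}$ and
$$
p_{i,s}=p=\frac{e^{-3\bar v^2}\,\psi(a)}{4\psi(1)\,s^2}.
$$
As $s\asymp\rho$ and $s\le L$, we have $M_i\ge c\,\psi(a)s^{D-2}\ge c\,\psi(a)/a$. Lemma 4 gives $J\le C\psi(a)$.

It remains to check confinement. A follower that is not a scout has $e_i=\iota_i$. A scout has
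$$
\|e_i\|^2\le3\big(\bar v^2s^2+\|Z_i\|^2+\|\iota_i\|^2\big).
$$
Given the seed, $\iota_i$ is a mixture of centered isotropic Gaussians of variance at most $\bar\sigma^2$. For $K_0$ large enough, it follows that
$$
\mathbb E\,e^{\|e_i(t)\|^2/K^2}\le\tfrac32+2p\,e^{3\bar v^2s^2/K^2}.
$$
If $s\le K$, the last exponential is at most $e^{3\bar v^2}$. If $s>K$, then $s\le\gamma K\sqrt{\log K}$, and it is at most $K^2\le s^2$. In both cases the right side is at most $2$. Markov's inequality shows that the protocol is $K$-confined. ∎

**Remark 2.** Part (a) covers the certainty-equivalence law, which is (7) without scouts. It also covers the following counterpart of the law in [2], with every follower pinned to the leader and the exact posterior mean in place of a fused prediction:
$$
u_i=x_l(t+1)-x_l(t)-k_0\Big(e_i+\sum_{j\in B_i(1)}(e_i-e_j)\Big)-\mu_{i,t}(x_i),\qquad0<k_0\le\frac1{\Delta+1}.
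$$
The errors obey a linear recursion driven by the innovations. Its matrix is nonnegative with row sums $1-k_0$. By the triangle inequality for the sub-Gaussian norm, this law is $(C/k_0)$-confined. For fixed gain and degree, its cost stays bounded away from zero however many followers share their data.

## 5 Examples

Suppose that the degree is bounded and that all $\kappa_i$ lie within a fixed factor of $\kappa=\min_i\kappa_i$. Lemma 1(a) and (4) give $\Phi(G)\ge c\,\psi(1/\kappa)$. Inequality (12) with $\theta=1/\kappa$ gives the reverse bound. By Theorem 1,
$$
J^*(G)\asymp\psi(1/\kappa),
$$
with constants that also depend on the degree bound and on that factor.

Without edges, which is individual learning, $\kappa_i=1$. On a grid, $\kappa_i\asymp\max\{1,L^{D-2}\}$. If the degree is bounded and the diameter is $O(\log n)$, then $\kappa_i\asymp n/\log^2n$. Here the lower bound comes from taking $s$ equal to the diameter, and the upper bound from $|B_i(s)|\le\min\{n,(\Delta+1)^s\}$.

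With $\beta=2\nu/(4\nu+m)$, the optimal cost has the following orders as $n\to\infty$.

| Network | Matérn | Squared exponential |
|---|---|---|
| No communication | $1$ | $1$ |
| Path or planar grid | $1$ | $1$ |
| Grid of dimension $D\ge3$ | $n^{-\beta(1-2/D)}$ | $n^{-1/2+1/D}(\log n)^{m/4}$ |
| Bounded degree, diameter $O(\log n)$ | $(n^{-1}\log^2n)^{\beta}$ | $n^{-1/2}(\log n)^{1+m/4}$ |

On paths and planar grids, no protocol improves on individual learning by more than a constant factor.

The last row includes both expanders and balanced binary trees. A balanced binary tree and a planar grid both have algebraic connectivity of order $1/n$, yet the optimal cost vanishes on the first and not on the second. Algebraic connectivity therefore does not determine the value of cooperation in this problem.

## 6 Conclusions

For followers with Matérn or squared exponential dynamics tracking a leader through new territory, the optimal excess error on a bounded-degree graph has the order of the packing value (10). Randomly chosen scouts attain this order. On arbitrary graphs the excess can vanish exactly when $\eta(G)$ does, so two is the critical dimension for grids. On bounded-degree graphs, a fixed sub-Gaussian error ball for every follower prevents it from vanishing.

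The results concern fully actuated discrete-time followers, a correctly specified prior and a known leader path. The lower bounds remain valid if messages are limited in size, but our protocol relays all samples. We do not determine the exact order for graphs of unbounded degree or for the continuous-time model of [2].
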